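# An adjustable O((n/ω) log n) time parallel algorithm for maximum weight bipartite matching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fayyazi, Kaeli and Meleis state that, for every fixed $\omega\ge1$, a maximum weight bipartite matching can be found in $O(n/\omega)$ time with $O(n^{\max(2\omega,4+\omega)})$ processors. We show that their proof has a gap: its search subroutine must solve an NP-hard problem. We do not recover the theorem at full strength. On a CRCW PRAM that adds, subtracts and compares real weights, we give a short proof of the time bound $O(\frac n\omega\log n)$, with the same number of processors, for $1\le\omega\le n$. We reach time $O(n/\omega)$ only with quasi-polynomially many processors, or, for integer weights, with unit-cost arithmetic on exponentially long integers.

*Key words:* Parallel algorithms, Bipartite matching, Duality

## 1 Introduction

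A *matching* is a set of edges with pairwise disjoint ends. In the *maximum weight bipartite matching* (MWBM) problem, we are given a weighted bipartite graph with $n$ nodes on each side and seek a matching of largest total weight. We consider deterministic parallel algorithms whose time and processor bounds do not depend on the weights.

Goldberg, Plotkin and Vaidya [1] solve the problem for integer weights up to $W$ in $O(n^{2/3}\log^3 n\log(nW))$ time with $O(n^3/\log n)$ processors. This is sublinear when $W$ is polynomial in $n$, so the difficulty lies with large weights. Chatterjee et al. [2] recently placed bipartite perfect matching in NC. Lingas and Persson [3] find a minimum cost flow of value $k$ in randomized $O(k\log(kn)+\log^2(kn))$ time with $2^k(kn)^{O(1)}$ processors, for polynomially bounded costs. For arbitrary weights, successive shortest paths with repeated squaring [4] take $O(n\log n)$ time with $O(n^4)$ processors.

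The closest work is that of Fayyazi, Kaeli and Meleis [5], whose Theorem 4 states time $O(n/\omega)$ with $O(n^{\max(2\omega,4+\omega)})$ processors. They insert $k$ pairs of nodes at a time and search for a heaviest alternating cycle from each of at most $2^k$ matchings. Lemma 2 below shows that this search is NP-hard once $k\ge2$. Unless P = NP, their argument therefore fails. Their statement may still be true, but we know of no proof of it.

**This paper falls short of that statement by a factor of $\log n$ in time.** We keep the insertion scheme of [5] and replace the search. The new search inserts $k$ pairs in $O(\log n)$ time, with a constant independent of $k$. It uses $n^{O(k)}$ processors, whereas the analysis in [5] needs $2^{O(k)}n^{O(1)}$. The running time can thus still be divided by an arbitrarily large constant using polynomially many processors.

The search rests on one splitting lemma, which borrows several ideas. Closure of dual solutions under minimum and maximum comes from Shapley and Shubik [6]. Comparing two dual solutions to divide the nodes is in the spirit of the decomposition lemma of Demange and Gale [7]. Following $k$ paths through $k$-tuples of nodes recalls the pebbling of acyclic graphs by Fortune, Hopcroft and Wyllie [8]. We know of no earlier use of these ideas to perform $k$ augmentations by a single doubling process.

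Section 2 fixes notation and explains the gap. Section 3 gives the splitting lemma and the search. Section 4 derives the time bounds.

## 2 Definitions and preliminary results

Let $G$ be the complete bipartite graph on $U=\{u_1,\dots,u_n\}$ and $V=\{v_1,\dots,v_n\}$, where $n\ge3$, with real weights $w\ge0$. Absent edges receive weight zero, so it suffices to find a heaviest perfect matching. Let $G_t$ be the subgraph induced by the first $t$ nodes on each side. We identify an edge set with its 0/1 incidence vector and write $\oplus$ for symmetric difference. Logarithms are to base 2.

Except in Proposition 7, the machine is a CRCW PRAM that adds, subtracts and compares weights in unit time. It also has the usual operations on integers of address length.

We break ties between edge sets of equal weight by comparing their vectors lexicographically. This is equivalent to adding $\varepsilon^j$ to the weight of the $j$th edge, for a sufficiently small $\varepsilon>0$. In Section 3 we may therefore reason as if distinct edge sets had distinct weights.

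Matchings need not be perfect. Let $S(M)$ be the set of nodes covered by $M$. Call $M$ *optimal* if it is heaviest among the matchings that cover exactly $S(M)$.

A *potential* is a function $p:U\cup V\to\mathbb R$ such that
$$p(u)\ge p(v)+w(u,v)\qquad\text{for all }u\in U,\ v\in V.$$
An edge is *tight* if equality holds. Egerváry's duality theorem (see [9]) says that a perfect matching of a complete bipartite graph is heaviest if and only if all its edges are tight for some potential. Hence *a matching $M$ is optimal if and only if all its edges are tight for some potential of $G$*. Indeed, a potential on $S(M)$ extends to $G$ if we give the uncovered nodes of $U$ large positive values and those of $V$ large negative values.

**Lemma 1:** If $p$ and $q$ are potentials, so are $\min(p,q)$ and $\max(p,q)$. An edge that is tight for both $p$ and $q$ is tight for their minimum and their maximum.

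**Proof:** Take the minimum, or the maximum, of the corresponding sides of $p(u)\ge p(v)+w(u,v)$ and $q(u)\ge q(v)+w(u,v)$. Two equalities give an equality. □

For a perfect matching $M$, let $\Phi(M)$ consist of the perfect matchings $N$ for which $M\oplus N$ has at most one cycle. The subroutine *NC-search* of [5] must find a heaviest member of $\Phi(M)$. One of the matchings to which it is applied is an MWBM of $G_t$ extended by the new edges $(u_i,v_i)$, $i>t$.

**Lemma 2:** Finding a heaviest member of $\Phi(M)$ is NP-hard. This holds even if the weights are 0 and 1, $M=\{(u_i,v_i):1\le i\le n\}$, and the first $t$ edges of $M$ form an MWBM of $G_t$ for every $t\le n-2$.

**Proof:** It is NP-complete to decide whether a directed graph has a simple cycle through two given nodes [8]. Let $H$ be a loopless directed graph on $\{1,\dots,n\}$, with given nodes $n-1$ and $n$. Set $w(u_i,v_j)=1$ if $(i,j)$ is an arc of $H$ or if $i=j\le n-2$. Set all other weights to 0. The condition on $M$ holds.

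The members of $\Phi(M)$ are the permutations with at most one nontrivial cycle. Such a permutation has weight $n$ exactly when it moves both $n-1$ and $n$ and its cycle consists of arcs of $H$. □

In [5] the search is assigned to a shortest path algorithm. When improving cycles exist, that algorithm optimizes over walks that may repeat nodes, and such walks need not yield matchings. Nor does it help to require a correct answer only when $\Phi(M)$ contains an MWBM of $G$, since this is so in every positive instance above.

## 3 Providing a splitting rule and a search algorithm

Fix an optimal matching $M$ and an integer $k$ with $1\le k\le n$. Call a matching $N$ *near* if $|S(M)\oplus S(N)|\le2k$. The components of $M\oplus N$ are alternating paths and cycles, and the ends of the paths are exactly the nodes of $S(M)\oplus S(N)$. So $N$ is near if and only if there are at most $k$ paths.

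**Lemma 3:** Let $N$ be optimal and near, and let $m=|N\setminus M|$. There are optimal near matchings $A$ and $B$, and a set $C$ of at most $k$ edges, such that
$$N=A+B+C-M,\qquad |A\setminus M|\le m/2,\qquad |B\setminus M|\le m/2.$$

**Proof:** There is no cycle in $M\oplus N$. Switching along one would change the weights of $M$ and $N$ by opposite nonzero amounts while preserving their node sets, and so would improve one of them. Thus $M\oplus N$ consists of at most $k$ paths. Make these directed paths by orienting edges of $N$ from $U$ to $V$ and edges of $M$ from $V$ to $U$.

Choose potentials $p$ and $q$ for which $M$ and $N$, respectively, are tight. Put $d=q-p$. For $(u,v)\in N$ we have
$$q(u)-q(v)=w(u,v)\le p(u)-p(v),$$
so $d(u)\le d(v)$. In the same way, $d(v)\le d(u)$ for $(u,v)\in M$. Hence $d$ is nondecreasing along each path. List all nodes in nondecreasing order of $d$, breaking ties so that every path runs forward.

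Let $L$ be the longest initial segment of the list that contains both ends of at most $m/2$ edges of $N\setminus M$. Let $R$ be the rest of the list. Then at most $m/2$ of these edges lie inside $R$ as well. Indeed, if $R$ has a first node $x$, more than $m/2$ of them lie inside $L\cup\{x\}$, and each of those has an end in $L$.

Write $F[X]$ for the edges of $F$ with both ends in $X$, and define
$$A=(M\cap N)\cup N[L]\cup M[R],\qquad B=(M\cap N)\cup M[L]\cup N[R].$$
These are matchings, because an edge of $M\cap N$ meets no other edge of $M\cup N$. Each has at most $m/2$ edges outside $M$.

Let $C$ consist of the edges of $M\oplus N$ between $L$ and $R$. Each path contributes at most one, so $|C|\le k$. The sum $A+B+C$ counts each edge of $M\cap N$ twice and each edge of $M\oplus N$ once. It therefore equals $M+N$.

On each path, $M\oplus A$ consists of the edges inside $L$, followed by the edge of $C$ if there is one and it belongs to $M$. This is an initial subpath, possibly empty. Similarly, $M\oplus B$ consists of a final subpath of each path. So $A$ and $B$ are near.

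Finally, choose $\theta$ with $d\le\theta$ on $L$ and $d\ge\theta$ on $R$. The potential $\min(q,p+\theta)$ equals $q$ on $L$ and $p+\theta$ on $R$, so it makes $N[L]$ and $M[R]$ tight. By Lemma 1 it also makes $M\cap N$ tight. Hence $A$ is optimal. The potential $\max(q,p+\theta)$ shows in the same way that $B$ is optimal. □

The potentials occur only in the analysis. The algorithm tries every triple $(A,B,C)$.

**Lemma 4:** Given $M$, all optimal near matchings can be found in $O(\log n)$ time with $O(n^{28k})$ processors. The implied constants do not depend on $k$.

**Proof:** Keep a table with a slot for each node set $X$ satisfying $|X\oplus S(M)|\le2k$. The slot is either empty or holds a matching that covers exactly $X$, together with its weight. Initially it holds $M[X]$ if that matching covers $X$, and is empty otherwise. Repeat the following round $\lfloor\log n\rfloor+1$ times.

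1. For all table entries $A,B$ and all sets $C$ of at most $k$ edges, form the candidate $A+B+C-M$. Its weight is $w(A)+w(B)+w(C)-w(M)$.
2. Put in each slot $X$ the heaviest candidate that is a matching covering exactly $X$, if there is one.

After $r$ rounds, the table contains every optimal near $N$ with $|N\setminus M|<2^r$. For $r=0$ this follows from the initialization. For the inductive step, Lemma 3 shows that $N$ is a candidate, and it wins its slot because it is optimal. Since $|N\setminus M|\le n$, the algorithm is correct.

Put $s=n^{4k}$. Index the slots by $2k$-tuples of nodes or blanks, and the sets $C$ by $k$-tuples of edges or blanks. Repetitions are harmless. The two index sets have sizes $(2n+1)^{2k}\le s$ and $(n^2+1)^k\le s$. The initial table, and the vectors and weights of $M$ and all sets $C$, are computed once in $O(\log n)$ time.

A round has at most $s^3$ candidates. Give each pair of candidates one processor for each pair of edges. In constant time these processors check whether the candidates are matchings and whether they cover the same nodes. If so, they compare the two by weight and then lexicographically, and discard a strictly worse one. Each surviving matching is then tested against every slot and copied where it belongs. Survivors with the same node set are identical, so the writes agree. A round thus takes constant time with $O(s^6n^4)=O(n^{28k})$ processors. □

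## 4 Adjustable parallel MWBM algorithm

For small $\omega$ we use the classical shortest augmenting path step, which needs fewer processors.

**Lemma 5:** Given a heaviest perfect matching $M$ of $G_t$, where $t<n$, one of $G_{t+1}$ can be found in $O(\log n)$ time with $O(n^4)$ processors.

**Proof:** No perturbation of the weights is needed here. Direct each edge of $M$ from $V$ to $U$, with length $w$. Direct every other edge of $G_{t+1}$ from $U$ to $V$, with length $-w$. Every directed cycle lies in $G_t$, so its length is nonnegative by the choice of $M$.

For a perfect matching $N$ of $G_{t+1}$, the set $M\oplus N$ consists of a path from $u_{t+1}$ to $v_{t+1}$ and some cycles. Its total length is $w(M)-w(N)$. Hence $M\oplus P$ is a heaviest perfect matching whenever $P$ is a shortest simple path from $u_{t+1}$ to $v_{t+1}$.

Compare paths first by length and then by number of arcs. All distances follow from $O(\log n)$ min-plus squarings. Each squaring takes constant time with $O(n^4)$ processors, by comparing all pairs of candidates for each entry. Every other node that can reach $v_{t+1}$ then selects the first arc of a best path to it. The number of remaining arcs decreases along these selections, so pointer jumping recovers $P$ in $O(\log n)$ time. □

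**Theorem 6:** On a CRCW PRAM that adds, subtracts and compares real weights in unit time, an MWBM of $G$ can be found deterministically

(a) in $O(\frac n\omega\log n)$ time with $O(n^{\max(2\omega,4+\omega)})$ processors, for $1\le\omega\le n$;

(b) in $O(n/\omega)$ time with $n^{O(\omega\log n)}$ processors, for $1\le\omega\le n/\log n$.

The implied constants do not depend on $\omega$.

**Proof:** Let $M_t$ be the optimal matching that covers the nodes of $G_t$, so that $M_0=\emptyset$. With $M=M_t$, the matching $M_{\min(t+k,n)}$ is near, and Lemma 4 finds it. After $\lceil n/k\rceil$ such steps we have $M_n$. This takes $O(\frac nk\log n)$ time with $O(n^{28k})$ processors.

For (b), take $k=\lceil\omega\log n\rceil$. For (a) with $\omega\ge14$, take $k=\lfloor\omega/14\rfloor$, so that $k\ge\omega/28$ and $28k\le2\omega$. For (a) with $\omega<14$, apply Lemma 5 for $t=0,\dots,n-1$. This takes $O(n\log n)=O(\frac n\omega\log n)$ time with $O(n^4)$ processors. □

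Both bounds stated in [5] do hold together on a much stronger machine. The argument is the determinant method of Mulmuley, Vazirani and Vazirani [10], with long tie-breaking weights in place of random ones.

**Proposition 7:** Suppose that the weights are nonnegative integers, and that the PRAM can add, subtract, multiply and compare integers of any length, and compute $2^x$, in unit time. Then an MWBM can be found in $O(\log^2n)$ time with $O(n^5)$ processors. For every fixed $\omega\ge1$, this is within $O(n/\omega)$ time and $O(n^{\max(2\omega,4+\omega)})$ processors.

**Proof:** Give the $j$th edge $e$ the weight $w'(e)=2^{n^2}w(e)+2^{j-1}$. There is a unique heaviest perfect matching $N$ for $w'$, and it is also heaviest for $w$. Put $\beta=2^{n^2}\ge4\,n!$, and let $Z$ be the $n\times n$ matrix with entries $\beta^{w'(u,v)}$.

In the expansion of $\det Z$, the term of $N$ has absolute value $T=\beta^{w'(N)}$. The absolute values of the other terms sum to at most $n!\,T/\beta\le T/4$. So $3T/4\le|\det Z|\le5T/4$.

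Let $z_e$ be the entry of $e$ times its cofactor, that is, the sum of the terms that use $e$. Then $|z_e|\ge3T/4$ if $e\in N$, and $|z_e|\le T/4$ otherwise. Thus $e\in N$ if and only if $2|z_e|>|\det Z|$. Berkowitz's algorithm [11] computes the determinant and all cofactors in $O(\log^2n)$ parallel ring operations with $O(n^5)$ processors. □

These integers have exponentially many digits, so Proposition 7 is not strongly polynomial in the usual sense, and we do not count it as a proof of the theorem of [5]. We leave open whether the factor $\log n$ can be removed from Theorem 6(a).
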